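# Is There a Better Instance Encoding Than Mixup?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposable instance encoding, in the sense of Carlini et al., mixes several instances into one and separately mixes their labels. We ask how accurate any model can be on the resulting examples if the encoding hides each of its inputs. We answer this for every class of balanced concepts, up to a constant factor in the size of the encoding and an arbitrarily small additive error. The optimum is attained by noisy Mixup in a suitable feature space, with the majority label. For Gaussian halfspaces in dimension $d$, the optimal accuracy tends to $\frac12+\frac1\pi\arcsin\sqrt{2/\pi}\approx 79.4\%$ at every size between $\omega(d)$ and $o(d^3)$ bits. An encoding of such a size that does better admits a distinguishing attack of advantage $\Omega(1/\log d)$, however many inputs it mixes.

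## 1 Introduction

Instance encoding aims to make learning private by transforming the data and leaving the learner alone. The best-known proposal, InstaHide [2], is built on Mixup [3]: it averages a few images, and it averages their labels. Carlini et al. [1] broke InstaHide and isolated the structure behind it. They call an encoding *decomposable* if it processes instances and labels separately, and *$r$-local* if each output depends on at most $r$ examples.

Their barriers become weak when $r$ is large. The general one gives advantage $\Omega(1/n)$ on $n$ examples. The other two assume a model that predicts the label of *one designated input* from the encoding. When $r$ inputs are treated symmetrically, no model does this with accuracy above $\frac12+O(1/\sqrt r)$.

A model trained on encoded data has a different job, which is to predict the *encoded* label. That job can remain feasible as $r$ grows. The designer may also replace averaging by any nonlinear map, and may use any rule for the labels. So we ask: *does this freedom ever improve on Mixup?*

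### 1.1 The Encoded Label Problem

An encoder receives examples $(x_i,c(x_i))_{i\le r}$ labeled by an unknown concept $c$. It computes $\tilde x$ from the instances and $\tilde y$ from the labels. We want three properties.

- **Accurate.** Some model, which may depend on $c$, predicts $\tilde y$ from $\tilde x$. To exclude constant labels, $\tilde y$ must be a balanced bit.
- **Private.** Replacing one instance barely changes the distribution of $\tilde x$.
- **Small.** The encoded instance has at most $B$ bits.

**Main question.**

> *For a given concept class, what is the highest accuracy that any model can have on the output of a private $B$-bit decomposable encoder, and which encoder attains it?*

### 1.2 Results

#### 1.2.1 A Tight Barrier for Every Concept Class

View concepts as unit vectors in $L^2(\mathcal D)$, where $\mathcal D$ is the instance distribution. Write $\Pi_V$ for the projection onto a subspace $V$.

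**Theorem 1 (Informal: Mixup is optimal).** *Up to a constant factor in $B$ and an arbitrarily small additive error, the best accuracy of a $B$-bit encoder with distinguishing advantage $o(1/\log B)$ is*
$$\frac12+\frac1\pi\sup_{\dim V\le B}\ \mathbb E_c\arcsin\|\Pi_Vc\|.$$
*It is attained by averaging feature vectors, adding Gaussian noise, and taking the majority label.*

The barrier does not restrict the encoder's locality, its running time, or the form of the model. At the price of a logarithmic factor in $B$, the attack behind it is a weighted vote of trained models.

#### 1.2.2 Concrete Results for Halfspaces

**Theorem 2 (Informal: a staircase).** *For halfspaces under the $d$-dimensional Gaussian and advantage $o(1/\log d)$, the optimal accuracy has the following limits as $d\to\infty$.*

| Size in bits | $B\ll d$ | $d\ll B\ll d^3$ | $d^3\ll B\ll d^5$ | $d^5\ll B\ll d^7$ |
|---|---|---|---|---|
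| Accuracy | 50% | 79.4% | 83.1% | 84.9% |

*For a small constant error $\eta$, the necessary and sufficient size is $d^{\Theta(\eta^{-4})}$.*

Thus an encoder that may write $d^{2.99}$ bits gains nothing over one that adds up its normalized inputs.

### 1.3 Related Work

The closest work is [1], whose definitions we build on. Its barrier for rich classes has advantage $0.99-\epsilon/\gamma$, where $\epsilon$ is the error on a designated input and $\gamma\le\frac12$ measures richness. This is vacuous for symmetric mixing with large $r$. Our barrier is uniform in $r$ and has a matching construction. Later papers treat keyed encodings [4], bound the invertibility of given encoders [5, 6], and attack InstaHide provably [7]. We know of none that determines the best accuracy over all decomposable encoders.

Noisy Mixup is a known differentially private mechanism [8, 9], including in feature space [10]. Our contribution is its optimality.

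The arcsine comes from Borell's theorem [11] and Majority Is Stablest [12]. Our Lemma 8 adapts the proofs of Mossel and Neeman [13] and De, Mossel and Neeman [14] to martingales; see also Eldan [15]. Those results assume that noise is present. Our labels are noiseless, and the main new step (Lemma 9) shows that privacy and bounded size together force part of each concept to act as noise. That step combines a spectral estimate familiar from distributed privacy [16, 17] with the matrix martingale method [18, 19]. The vote attack is related to the attack in [1] and to tracing [20].

Polynomial staircases are known for kernel and random-feature regression [21]. Those methods are linear by definition, whereas our encoders and models are arbitrary.

## 2 Accuracy and Privacy of Encoded Examples: Definitions

### 2.1 Formal Definitions for Learning with Encoded Labels

**Notation.** A learning problem consists of a distribution $\mathcal D$ on $X$ and a distribution $\nu$ on concepts $c:X\to\{\pm1\}$. All spaces are standard Borel and all maps are jointly measurable. Concepts are *balanced*, meaning $\mathbb E_{\mathcal D}\,c=0$. We write $\mathbb E_c$ for an average over $\nu$, and $L^2_0(\mathcal D)$ for the mean-zero functions. The letter $C$ denotes absolute constants.

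**Definition 1 (Encoder).** An $r$-local decomposable encoder $E$ is a pair of randomized maps $E_X:X^r\to\tilde X$ and $E_Y:\{\pm1\}^r\to\tilde Y$ with independent coins, where $\tilde X$ is countable. It has *size* $B\in[1,\infty]$ if $|\tilde X|\le2^B$. It is *balanced* if $\tilde Y=\{\pm1\}$ and $E_Y$ maps uniformly random labels to a uniform bit.

Throughout, $x_1,\dots,x_r\sim\mathcal D$ are independent, and
$$\tilde x=E_X(x_1,\dots,x_r),\qquad \tilde y=E_Y(c(x_1),\dots,c(x_r)).$$

**Definition 2 (Accuracy).** For a balanced encoder, $\mathrm{Acc}(E)=\mathbb E_c\sup_f\Pr[f(\tilde x)=\tilde y]$.

This bounds the average accuracy of every learner on a fresh encoded example, whatever the size of its training set. Predicting a designated input, as in [1], is the case $E_Y(y)=y_1$.

### 2.2 Threat Model

**Definition 3 (Privacy).** The encoder is *$\alpha$-private* if, on any two tuples that differ in one position, the outputs of $E_X$ are within total variation distance $\alpha$.

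This is the game of [1, Definition 4], with the adversary also choosing the position. That game requires the two challenge instances to share a label, which costs only a constant. Indeed, suppose the class contains $c_1,c_2$ with $|\mathbb E\,c_1c_2|<1$. Given $x,x'$, some $x''$ agrees with $x$ under $c_1$ and with $x'$ under $c_2$. Since $E_X$ never sees labels, the best advantage lies between $\alpha/4$ and $\alpha/2$ for the least valid $\alpha$.

**Shared coins.** In [1], the two maps may share coins. We allow this, provided that the adversary sees the shared coins first and the label rule is balanced for each of their values. Our bounds then hold for each value and can be averaged, since they are concave in $\alpha$. Some such convention is needed. Otherwise, publishing one secretly chosen example in the clear would count as $1/r$-private and perfectly accurate.

**Known inputs.** It also matters that the adversary may know the other inputs. For parities under the uniform distribution, $(x_1\oplus x_2,\ y_1y_2)$ is perfectly accurate, and $x_1\oplus x_2$ is independent of each input taken alone.

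## 3 Barriers for Accuracy with Instance Encoding

We state the results here and prove them in Appendix A.

**Definition 4 (Residual).** For a finite-dimensional $V\subset L^2_0(\mathcal D)$, put
$$\rho_c=\|\Pi_Vc\|,\qquad q_c=c-\Pi_Vc,\qquad \mathcal A(V)=\frac12+\frac1\pi\,\mathbb E_c\arcsin\rho_c .$$
We say that $V$ has *residual at most $\lambda$* if the operator $\mathbb E_c[q_c\otimes q_c]$ has norm at most $\lambda$. Equivalently,
$$\mathbb E_x\big(\mathbb E_c[u(c)q_c(x)]\big)^2\le\lambda\,\mathbb E_c[u(c)^2]\quad\text{for all }u\in L^2(\nu).\tag{1}$$

For standard Gaussians $Z,Z'$ with correlation $\rho$, let
$$J_\rho(a,b)=\Pr[Z\le\Phi^{-1}(a),\ Z'\le\Phi^{-1}(b)].$$

**Theorem 3 (Main barrier).** *Let $V$ have residual at most $\lambda\in(0,1]$. Let $E$ be an $\alpha$-private $r$-local decomposable encoder of size $B$, and set*
$$\gamma=\alpha\ln(e/\lambda)+\lambda\min\{B,\alpha r\}.$$
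*For every $G\subset\tilde Y$ and every family of models $f_c:\tilde X\to\{0,1\}$,*
$$\mathbb E_c\Pr[\tilde y\in G,\ f_c(\tilde x)=1]\le\mathbb E_c\,J_{\rho_c}\big(\Pr[\tilde y\in G],\ \Pr[f_c(\tilde x)=1]\big)+C\gamma^{1/15}.\tag{2}$$
*If $E$ is balanced, then $\mathrm{Acc}(E)\le\mathcal A(V)+C\gamma^{1/15}$.*

**Discussion.** Inequality (2) covers biased and soft labels too. It says that events about $\tilde x$ and $\tilde y$ can overlap little more than events about two $\rho_c$-correlated Gaussians.

The proof reveals the inputs one at a time. An encoder could convey the residuals $q_c(x_i)$ in two ways. It could say a little about many inputs, but the residuals spread over about $1/\lambda$ directions or more, and it has too few bits. It could instead say a lot about a few inputs, but privacy lets this happen to each input only with probability $O(\alpha)$. Once both are excluded, only $\Pi_Vc$ is left.

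The next result identifies the attack. A *$k$-vote test* accepts when $\big|\sum_{j\le k}w_jf_{c_j}(\tilde x)\big|>\tau$, for fixed concepts $c_j$, weights $w_j$ and threshold $\tau$.

**Theorem 4 (Votes suffice).** *Fix the models $f_c$. Replace privacy in Theorem 3 by the assumption that changing one input changes the acceptance probability of every $\lceil1/\lambda\rceil$-vote test by at most $\alpha$. Then (2) holds with*
$$\gamma=\alpha\ln(e/\lambda)+\sqrt{\lambda B\ln(e/\lambda)}.$$

So when the models have polynomial size and $1/\lambda$ is polynomial, privacy against nonuniform polynomial-time adversaries already imposes the barrier.

## 4 Mixup Meets the Barrier

### 4.1 The Encoder

Let $\psi=(\psi_1,\dots,\psi_k)$ be an orthonormal basis of $V\subset L_0^2(\mathcal D)$. Fix an odd $r$ and $\sigma\in(0,1)$.

1. **Mix.** Compute $T=r^{-1/2}\sum_i\psi(x_i)$.
2. **Add noise.** Add a sample of $N(0,\sigma^2I_k)$.
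3. **Round.** Round each coordinate to an adjacent multiple of $\sigma$, independently and without bias, to get $T'$. Output $\tilde x=T'$ if $|T'|\le2\sqrt k/\sigma$, and $\tilde x=0$ otherwise.
4. **Label.** Output the majority of the $r$ labels.

**Theorem 5 (Construction).** *For every $\varepsilon>0$ there are $\sigma$ and $K$, depending only on $\varepsilon$, with the following property. Suppose $|\psi(x)|\le R$ for all $x$, $\alpha\in(0,1]$, and $r\ge KR^2/\alpha^2$. Then the encoder is balanced, is $\alpha$-private, and has size $Kk$. For every $c$, some halfspace in $\mathbb R^k$ predicts $\tilde y$ with probability at least $\frac12+\frac1\pi\arcsin\rho_c-\varepsilon$.*

By the VC bound, empirical risk minimization finds such a halfspace, up to a further error $\varepsilon$, from $O(k/\varepsilon^2)$ independent encoded examples.

### 4.2 Results for General Classes

Let $\Lambda(k)=\sup_{\dim V\le k}\mathcal A(V)$. Let $\mathrm{Opt}(B,\alpha)$ be the supremum of $\mathrm{Acc}(E)$ over balanced $\alpha$-private decomposable encoders of size $B$ and any locality.

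**Theorem 6 (Formal version of Theorem 1).** *For every $\varepsilon>0$ there is $K$ such that, for every learning problem, every finite $B\ge K$ and every $0<\alpha\le1/(K\ln B)$,*
$$\Lambda(B/K)-\varepsilon\ \le\ \mathrm{Opt}(B,\alpha)\ \le\ \Lambda(KB)+\varepsilon.$$

For example, let $\nu$ be uniform on $m$ pairwise uncorrelated concepts. Bessel's inequality gives $\mathbb E_c\rho_c^2\le k/m$, so $\Lambda(k)\le\frac12+\frac12\sqrt{k/m}$, while $\Lambda(m)=1$. At this level of privacy, every constant accuracy strictly between $\frac12$ and $1$ therefore takes $\Theta(m)$ bits. For parities, this is exponential in the length of an instance.

### 4.3 Results for Halfspaces

Let $\mathcal D=N(0,I_d)$ and $c_w(x)=\operatorname{sign}\langle w,x\rangle$, with $w$ uniform on the sphere. Define $W_i$ and $a_j$ by
$$\sum_iW_is^i=\frac2\pi\arcsin s,\qquad a_j=\frac12+\frac1\pi\arcsin\sqrt{W_1+W_3+\dots+W_j}.$$

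**Theorem 7 (Formal version of Theorem 2).** *Fix an odd $j\ge1$. Let $d\to\infty$, with $\alpha>0$ and $\alpha\ln d\to0$. Consider balanced $\alpha$-private $r$-local decomposable encoders of size $B$.*

1. *If $\min\{B,\alpha r\}=o(d)$, all have accuracy at most $\frac12+o(1)$.*
2. *If $\min\{B,\alpha r\}=o(d^{j+2})$, all have accuracy at most $a_j+o(1)$.*
3. *If $\min\{B,\alpha^2r\}=\omega(d^j)$, one has accuracy at least $a_j-o(1)$.*

*Moreover, $1-a_j=\Theta(j^{-1/4})$.*

When $\alpha=d^{-o(1)}$, locality obeys the same staircase as size. Passing 79.4% then requires mixing $d^{3-o(1)}$ inputs, even if the output may be arbitrarily long. On the first step, the optimal feature map is simply $\psi(x)=\sqrt d\,x/|x|$.

## 5 Conclusion

Measured by accuracy on its own examples, a private decomposable encoder is no more powerful than a noisy average of features of comparable size. The choice of features determines the accuracy, and majority is an optimal label rule.

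The barrier concerns encoded data. It does not prevent a learner from recovering the concept from many noisy encoded examples. Our error terms are also too large to give numerical predictions for image benchmarks. We do not know whether the condition $\alpha=o(1/\log B)$ can be relaxed to $\alpha=o(1)$.

## Appendix A: Proofs

We write $\mathbb E_i$ for conditional expectation given $x_{\le i}=(x_1,\dots,x_i)$, and $\Delta A_i=A_i-A_{i-1}$. In A.2–A.4, inner products and norms of functions of $c$ are taken in $L^2(\nu)$.

### A.1 A Martingale Form of Majority Is Stablest

**Lemma 8.** *Let $(A_i)_{i=0}^r$ and $(F_i)_{i=0}^r$ be $[0,1]$-valued martingales with constant initial values. Suppose $h_i=|\Delta A_i|$ is determined by $x_{<i}$, and $|\Delta F_i|\le\alpha$ with $\alpha\in(0,1]$. For $\rho\in[0,1]$, put*
$$e_i=\Big(\mathbb E_{i-1}[\Delta A_i\Delta F_i]-\rho\,h_i\sqrt{\mathbb E_{i-1}(\Delta F_i)^2}\Big)_+.$$
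*Then for every $\eta\in(0,1/4)$,*
$$\mathbb E[A_rF_r]\le J_\rho(A_0,F_0)+4\eta+C\eta^{-4}\alpha^{1/3}+C\eta^{-2}\sum_i\mathbb Ee_i.$$

*Proof.* Write $J=J_\rho$, $s=\Phi^{-1}(a)$ and $t=\Phi^{-1}(b)$. Let $\varphi$ be the standard normal density, and let $p$ be the density of $(Z,Z')$ at $(s,t)$.

We have $\partial_\rho J=p\in[0,1/(2\pi\sqrt{1-\rho^2})]$. Hence $J\ge ab$ and $J\ge\min(a,b)-\arccos(\rho)/(2\pi)$. Since $\mathbb E[A_rF_r]\le\min(A_0,F_0)$, the second inequality settles the case $\rho>1-\eta^2$.

Now assume $\rho\le1-\eta^2$. Differentiation gives
$$J_a=\Phi\Big(\frac{t-\rho s}{\sqrt{1-\rho^2}}\Big),\quad J_{aa}=-\frac{\rho p}{\varphi(s)^2},\quad J_{bb}=-\frac{\rho p}{\varphi(t)^2},\quad J_{ab}=\frac p{\varphi(s)\varphi(t)}.$$
So $J$ is concave and 1-Lipschitz in each variable, and $J_{aa}J_{bb}=\rho^2J_{ab}^2$.

On $[\eta,1-\eta]$, the first two derivatives of $\Phi^{-1}$ are $O(\eta^{-1})$ and $O(\eta^{-2})$. Also $\sqrt{1-\rho^2}\ge\eta$. The formulas for $J_a$ and, symmetrically, $J_b$ now show that on $[\eta,1-\eta]^2$ the second derivatives of $J$ are $O(\eta^{-2})$ and the third are $O(\eta^{-4})$.

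Let $A_i'=\eta+(1-2\eta)A_i$, and define $F'_i$ likewise. We bound the drift
$$D_i=\mathbb E_{i-1}J(A_i',F_i')-J(A'_{i-1},F'_{i-1}).$$
Put $g_i^2=\mathbb E_{i-1}(\Delta F_i)^2$.

*Case $h_i>\alpha^{1/3}$.* Replacing $F'_i$ by $F'_{i-1}$ changes $J$ by at most $\alpha$. Concavity in $a$ then gives $D_i\le\alpha\le\alpha^{1/3}h_i^2$.

*Case $h_i\le\alpha^{1/3}$.* Expand $J$ to second order. The linear terms have mean zero. By the AM–GM inequality,
$$\tfrac12(J_{aa}h_i^2+J_{bb}g_i^2)\le-\rho J_{ab}h_ig_i,$$
so the quadratic terms contribute at most $J_{ab}e_i\le C\eta^{-2}e_i$. Both increments are at most $\alpha^{1/3}$ in absolute value, so the remainder contributes at most $C\eta^{-4}\alpha^{1/3}(h_i^2+g_i^2)$.

Sum over $i$, using $\mathbb E\sum h_i^2\le\frac14$ and $\mathbb E\sum g_i^2\le\frac14$. To finish, note that $A_rF_r\le J(A_r',F_r')+2\eta$ and $J(A_0',F_0')\le J(A_0,F_0)+2\eta$. ∎

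### A.2 A Small Private Encoding Cannot Convey the Residual

**Lemma 9.** *Take $V,E,f_c,\gamma$ as in Theorem 3, and let $H\ge1$. Let $u_i(c)$ be real functions of $(c,x_{<i})$ with $\sum_iu_i(c)^2\le H$ everywhere and $\mathbb E\sum_i\|u_i\|^2\le1$. Then*
$$\mathbb E_c\,\mathbb E\Big[f_c(\tilde x)\sum_iu_i(c)q_c(x_i)\Big]\le7\sqrt{H\gamma}.$$

*Proof.* Define random elements of $L^2(\nu)$ by $f(c)=f_c(\tilde x)$ and $v_i(c)=u_i(c)q_c(x_i)$. Then $\|f\|\le1$ and $\mathbb E\|v_i\|^2\le\mathbb E\|u_i\|^2$. We must bound $\sum_i\mathbb E\zeta_i$, where $\zeta_i=\langle f,v_i\rangle$. Put
$$N=\min\{B,\alpha r\},\qquad \ell=\ln(e/\lambda),\qquad \mu=\lambda/\ell.$$

**Step 1: Likelihood ratios.** Let $P_i$ be the law of $(x_{\le i},\tilde x)$. Let $P_i'$ have the same marginal on $x_{\le i}$, but draw $\tilde x$ from its law given $x_{<i}$ only. Since $\tilde X$ is countable, $L_i=dP_i/dP_i'$ exists. Let $b_i$ be the indicator of $L_i>2$.

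The chain rule for mutual information gives
$$\sum_i\mathbb E_{P_i'}[L_i\ln L_i-L_i+1]=I(\tilde x;x_{\le r})\le B.$$
The function $z\ln z-z+1$ is at least $(z-1)^2/3$ on $[0,2]$, and at least $z/6$ on $[2,\infty)$.

By privacy and convexity, the conditional laws of $\tilde x$ under $P_i$ and $P_i'$ are within distance $\alpha$ for every $x_{\le i}$. Thus $\mathbb E_{P_i'}|L_i-1|\le2\alpha$. The event $L_i>2$ loses at least half its probability when we pass from $P_i$ to $P_i'$, so
$$\mathbb E[b_i\mid x_{\le i}]\le2\alpha.\tag{3}$$
Taking the better of the information and privacy bounds gives
$$\sum_i\mathbb E_{P_i'}[(L_i-1)^2(1-b_i)]\le3N,\qquad\sum_i\mathbb Eb_i\le6N.\tag{4}$$

**Step 2: Inputs about which little is revealed.** Under $P_i'$, the input $x_i$ is independent of $(f,u_i)$. Each $q_c$ has mean zero, so $\mathbb E_{P_i'}\zeta_i=0$. Applying (1) to $fu_i$ gives
$$\mathbb E_{P_i'}\zeta_i^2\le\lambda\,\mathbb E\|u_i\|^2.\tag{5}$$
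Write $\mathbb E\zeta_i=\mathbb E_{P_i'}[(L_i-1)\zeta_i]$ and split according to $b_i$. Cauchy–Schwarz, (4) and (5) yield
$$\sum_i\mathbb E\zeta_i\le\sqrt{3\lambda N}+\sum_i\mathbb E[b_i|\zeta_i|].\tag{6}$$

**Step 3: An operator bound.** Let $\omega_i=\|v_i\|^2+\mu$, $Z_i=(v_i\otimes v_i)/\omega_i$ and $S=\sum_iZ_i$. We claim that
$$\mathbb E\|S\|\le4H\ell.\tag{7}$$
We have $0\preceq Z_i\preceq I$ and $\mathbb E\operatorname{tr}S\le1/\mu$. For every $z\in L^2(\nu)$, inequality (1) gives
$$\sum_i\mathbb E_{i-1}\langle z,v_i\rangle^2\le\lambda\sum_i\|zu_i\|^2\le\lambda H\|z\|^2.$$
Therefore $\sum_i\mathbb E_{i-1}Z_i\preceq H\ell I$. These properties survive compression to a fixed finite-dimensional subspace. By monotone convergence, it suffices to prove (7) in finite dimension.

We use the following consequence of Lieb's theorem [18]. For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$,
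$$\mathbb E\operatorname{tr}e^{M+Z}\le\operatorname{tr}e^{M+\log\mathbb Ee^Z}.$$
Since $e^{Z_i}\preceq I+(e-1)Z_i$, we have $\log\mathbb E_{i-1}e^{Z_i}\preceq(e-1)\mathbb E_{i-1}Z_i$. Set
$$Y=S-(e-1)\sum_i\mathbb E_{i-1}Z_i.$$
Applying the trace inequality conditionally for $i=r,\dots,1$ gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence
$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y=(e-2)\,\mathbb E\operatorname{tr}S\le1/\mu.$$
For real $y$, the quantity $e^y-1-y$ is nonnegative and at least $e^y/2-1$. So the top eigenvalue $y_*$ of $Y$ satisfies $\mathbb Ee^{y_*}\le2/\mu+2$. Jensen's inequality gives $\mathbb Ey_*\le\ln(4/\mu)\le2\ell$. Since $\|S\|\le y_*+2H\ell$, claim (7) follows.

**Step 4: Inputs about which much is revealed.** The vector $v_i$ is determined by $x_{\le i}$. So (3) and (4) give $\mathbb E\sum_ib_i\omega_i\le2\alpha+6\mu N$. By Cauchy–Schwarz and (7),
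$$\sum_i\mathbb E[b_i|\zeta_i|]\le\Big(\mathbb E\sum_ib_i\omega_i\Big)^{1/2}\big(\mathbb E\langle f,Sf\rangle\big)^{1/2}\le\sqrt{(2\alpha+6\mu N)\,4H\ell}\le\sqrt{24H\gamma}.\tag{8}$$
Combining (6) and (8) proves the lemma. ∎

### A.3 Proof of Theorem 3

If $\alpha=0$, then $\tilde x$ is independent of $\tilde y$, and (2) follows from $J_\rho(a,b)\ge ab$. Otherwise put $\eta=\gamma^{1/15}$. We may assume $\eta<1/4$.

Fix $c$, and consider the martingales
$$A_i^\circ=\Pr[\tilde y\in G\mid x_{\le i}],\qquad F_i=\mathbb E_if_c(\tilde x).$$
The two maps use independent coins, so $\Pr[\tilde y\in G,\ f_c(\tilde x)=1]=\mathbb E[A_r^\circ F_r]$. Privacy gives $|\Delta F_i|\le\alpha$.

By decomposability, $A_i^\circ$ depends only on the independent uniform bits $c(x_1),\dots,c(x_i)$. Therefore $\Delta A_i^\circ=\beta_i^\circ c(x_i)$, where $\beta_i^\circ$ is determined by $(c,x_{<i})$ and $\mathbb E\sum_i(\beta_i^\circ)^2\le\frac14$.

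Let $\beta_i=\beta_i^\circ$ if $\sum_{j\le i}(\beta_j^\circ)^2\le1/\eta$, and let $\beta_i=0$ otherwise. Then
$$A_i=A_0^\circ+\sum_{j\le i}\beta_jc(x_j)$$
is a stopped copy of $A^\circ$, so it stays in $[0,1]$. Markov's inequality gives $\Pr[A_r\ne A_r^\circ]\le\eta/4$.

Apply Lemma 8 with $\rho=\rho_c$ and $h_i=|\beta_i|$. By Cauchy–Schwarz,
$$\big|\mathbb E_{i-1}[(\Pi_Vc)(x_i)\,\Delta F_i]\big|\le\rho_c\sqrt{\mathbb E_{i-1}(\Delta F_i)^2}.$$
Since $c=\Pi_Vc+q_c$ and $q_c$ has mean zero,
$$e_i\le|\beta_i|\,\big|\mathbb E_{i-1}[q_c(x_i)\Delta F_i]\big|=u_i(c)\,\mathbb E_{i-1}[q_c(x_i)f_c(\tilde x)],$$
where $u_i(c)=\pm\beta_i$ and the sign is determined by $(c,x_{<i})$.

Lemma 9 with $H=1/\eta$ now gives $\mathbb E_c\sum_i\mathbb Ee_i\le7\sqrt{\gamma/\eta}$. After averaging over $c$, the total error is at most
$$5\eta+C\eta^{-4}\alpha^{1/3}+C\eta^{-5/2}\gamma^{1/2}\le C\eta,$$
because $\alpha\le\gamma=\eta^{15}$. This proves (2).

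For a balanced encoder, take $G=\{1\}$. A model that predicts $1$ with probability $b$ has accuracy
$$\tfrac12-b+2\Pr[\tilde y=1,\ \text{it predicts }1].$$
The function $b\mapsto\frac12-b+2J_\rho(\frac12,b)$ is concave and symmetric about $\frac12$. Its maximum is therefore $2J_\rho(\frac12,\frac12)=\frac12+\frac1\pi\arcsin\rho$, by Sheppard's formula. Applying (2) to the Bayes-optimal models finishes the proof. ∎

### A.4 Proof of Theorem 4

We may assume $\gamma<1$. We may also assume $\alpha>0$, by taking a limit. A single model is a vote test, so $|\Delta F_i|\le\alpha$ still holds. It remains to recover Lemma 9, up to a constant, for the new $\gamma$. With $N=B$, inequalities (4)–(7) do not use privacy, so only Step 4 changes.

Let $t=(\ell/(\lambda B))^{1/4}$, and let $b_i'$ indicate that $|\zeta_i|>t\sqrt\lambda\|v_i\|$. By Cauchy–Schwarz and (4),
$$\sum_i\mathbb E[b_i(1-b_i')|\zeta_i|]\le t\sqrt\lambda\sum_i\mathbb E[b_i\|v_i\|]\le t\sqrt{6\lambda B}\le\sqrt{6\gamma}.$$

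For the remaining terms, let $\hat\zeta_i$ be the average of $f_c(\tilde x)v_i(c)$ over $\lceil1/\lambda\rceil$ independent concepts drawn from $\nu$. Given $(x_{\le i},\tilde x)$, it has mean $\zeta_i$ and variance at most $\lambda\|v_i\|^2$.

Let $T_i$ indicate that $|\hat\zeta_i|>\frac t2\sqrt\lambda\|v_i\|$. Once $x_{\le i}$ and the sampled concepts are fixed, $T_i$ is a vote test. Chebyshev's inequality and the hypothesis give
$$\mathbb E[b_i'\mid x_{\le i}]\le4/t^2+\alpha+\mathbb E_{P_i'}[T_i\mid x_{\le i}].$$
By (5),
$$\mathbb E_{P_i'}[T_i\|v_i\|^2]\le\frac{4\,\mathbb E_{P_i'}\hat\zeta_i^2}{t^2\lambda}\le\frac{8\,\mathbb E\|u_i\|^2}{t^2}.$$
Thus $\mathbb E\sum_ib_ib_i'\omega_i\le\alpha+12/t^2+6\mu B$. As in (8),
$$\sum_i\mathbb E[b_ib_i'|\zeta_i|]\le\sqrt{4H\ell\,(\alpha+12/t^2+6\mu B)}\le\sqrt{72H\gamma}.$$
So Lemma 9 holds with $13$ in place of $7$, and the argument of A.3 applies. ∎

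### A.5 Proof of Theorem 5

Majority on an odd number of bits is balanced.

*Privacy.* Changing one input moves $T$ by at most $2R/\sqrt r$. After the noise is added, the two laws are within distance $R/(\sigma\sqrt r)$. This is at most $\alpha$ if $K\ge\sigma^{-2}$. Rounding and truncation are post-processing.

*Size.* The outputs correspond to points of $\mathbb Z^k$ of norm at most $2\sqrt k/\sigma^2$. The unit cubes centered at these points lie in a ball of radius $3\sqrt k/\sigma^2$, whose volume is at most $(13/\sigma^2)^k$. So $K\ge\log_2(13/\sigma^2)$ suffices.

*Accuracy.* If $\rho_c=0$, a constant prediction suffices. Otherwise choose the unit vector $\theta$ with $\langle\theta,\psi\rangle=\Pi_Vc/\rho_c$, and predict $\operatorname{sign}\langle\theta,\tilde x\rangle$.

The variables $\langle\theta,\psi(x)\rangle$ and $c(x)$ are centered, have unit variance and correlation $\rho_c$, and are bounded by $R\ge1$. If $R/\sqrt r$ is small enough in terms of $\sigma$, then
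$$\Pr[\operatorname{sign}\langle\theta,T\rangle=\tilde y]\ge\tfrac12+\tfrac1\pi\arcsin\rho_c-\sigma,\qquad\Pr[|\langle\theta,T\rangle|\le\sqrt\sigma]\le\sqrt\sigma.$$
Indeed, a sequence of counterexamples with $R/\sqrt r\to0$ would have a subsequence along which $\rho_c$ converges. That would contradict the bivariate Lindeberg theorem and Sheppard's formula. Since $R/\sqrt r\le K^{-1/2}$, both bounds hold for large $K$.

Given the inputs, $\langle\theta,T'-T\rangle$ is centered with variance at most $2\sigma^2$. It therefore exceeds $\sqrt\sigma$ in absolute value with probability at most $2\sigma$. Also $\mathbb E|T'|^2\le3k$, so truncation occurs with probability at most $\sigma^2$. The total loss is at most $5\sqrt\sigma$, which is at most $\varepsilon$ for small $\sigma$. ∎

### A.6 Proof of Theorem 6

For the upper bound, the operator $\mathbb E_c[c\otimes c]$ on $L^2_0(\mathcal D)$ is positive with trace one. Let $V$ be spanned by its eigenvectors with eigenvalue above $\lambda=1/(KB)$. Then $\dim V\le KB$, and $V$ has residual at most $\lambda$. For $B\ge K\ge3$,
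$$\gamma\le\alpha\ln(eKB)+1/K\le4/K.$$
Theorem 3 gives the claim once $K$ is large.

For the lower bound, choose $V$ of dimension at most $B/K$ with $\mathcal A(V)\ge\Lambda(B/K)-\varepsilon/3$. Bounded mean-zero functions are dense in $L^2_0(\mathcal D)$, and $\Pi_V$ depends continuously in norm on a basis of $V$. At a further loss of $\varepsilon/3$, we may therefore assume that $V$ has a bounded orthonormal basis. Apply Theorem 5 with error $\varepsilon/3$ and a sufficiently large $r$. ∎

### A.7 Proof of Theorem 7

Let $\mathcal H_i$ be the space of degree-$i$ spherical harmonics, viewed as functions of $x/|x|$. Its dimension $N_i$ is nondecreasing in $i$, and is $\Theta(d^i)$ for fixed $i$. Each $c_w$ lies in the closed sum of the odd-degree spaces.

The weight $W_i(d)=\|\Pi_{\mathcal H_i}c_w\|^2$ does not depend on $w$. By the Funk–Hecke formula, $\mathbb E_w[c_w\otimes c_w]$ acts on $\mathcal H_i$ as the scalar $W_i(d)/N_i\le1/N_i$.

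The number $W_i(d)$ is the squared coefficient of $\operatorname{sign}(z)$ on the $i$th orthonormal polynomial of the variable $z=\sqrt d\,\langle w,x\rangle/|x|$. As $d\to\infty$, this variable converges to a standard Gaussian in law and in all moments. Its orthonormal polynomials therefore converge to the Hermite polynomials, and $W_i(d)$ converges to the $i$th Hermite weight of the sign function. By Sheppard's formula, that weight is $W_i$.

Part 1 follows from Theorem 3 with $V=\{0\}$ and $\lambda=1/d$.

For part 2, take $V=\mathcal H_1\oplus\mathcal H_3\oplus\dots\oplus\mathcal H_j$ and $\lambda=1/N_{j+2}$. Then $\gamma\to0$ and $\mathcal A(V)\to a_j$.

For part 3, use the same $V$. The addition theorem gives $|\psi(x)|^2=\dim V=\Theta(d^j)$ for $x\ne0$, and we set $\psi(0)=0$. For each fixed $\varepsilon$, Theorem 5 then applies for all large $d$, ignoring one input if $r$ is even.

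Finally, $W_i=\Theta(i^{-3/2})$ for odd $i$, and $\sum_iW_i=1$. Hence
$$1-a_j=\frac1\pi\arcsin\Big(\sum_{i>j}W_i\Big)^{1/2}=\Theta(j^{-1/4}).\qquad∎$$
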